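# LSTM Neural Networks: Step Responses from Equilibrium Determine the Input-Output Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long Short Term Memory (LSTM) models are often trained and verified on slowly switching, piecewise constant inputs, and then driven by a controller that is not so restricted. This paper shows that two LSTMs started from equilibrium have the same response to *every* input as soon as their step responses coincide at infinitely many instants, for a set of amplitudes of positive measure. No assumption is made on the weights, the number of cells, or stability. The same statement is false for gated recurrent units and for networks with input delay lines.

The result is then applied to safety verification. Within a compact subanalytic class of LSTMs, the mismatch on random piecewise constant scenarios bounds, with high probability, the worst-case mismatch over all admissible inputs on each finite horizon. The bound is of Hölder type, with non-explicit constants. One scenario with unknown initial state suffices if the networks are input-to-state stable about their equilibria, and the bound is uniform in time if they are uniformly contracting.

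**Keywords:** LSTM, Step Response, Identifiability, Input to State Stability, Safety Verification.

## 1. Introduction

LSTM networks (Hochreiter and Schmidhuber, 1997) have become common plant models in learning-based control. Bonassi et al. (2020) gave a condition for their Input-to-State Stability (ISS) and proposed to verify their safety by the Scenario Approach (Campi et al., 2009). Further stability conditions are found in (Terzi et al., 2021; De Carli et al., 2025), and the first of these works also uses scenarios to bound the model-plant mismatch.

Such guarantees concern only the class from which the test inputs are drawn. In (Bonassi et al., 2020) this is a class of Multilevel Pseudo-Random Signals (MPRS), whose levels are held for 30 to 200 samples. A controller, however, may change the input at every sample. It is therefore necessary to know whether two networks can agree on all slow inputs and disagree on fast ones.

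For linear systems the step response determines everything. For nonlinear systems it generally does not: constant inputs fail to identify even generic continuous-time bilinear systems (Sontag et al., 2009). Analyticity alone does not help, since steps form a proper subspace of the input sequences. Counting arguments (Sontag, 2002) replace a class of experiments by finitely many of its members, but say nothing outside that class.

The identifiability theory of neural networks addresses a different question, namely whether the *complete* input-output map determines the weights. This was settled for nondegenerate recurrent networks without gates by Albertini and Sontag (1993, 1994), and for feed-forward tanh networks by Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021). Finite-sample versions are given by Grohs and Trödler (2026), and realization results for continuous-time LSTMs by Gonzalez et al. (2022). To the best of the author's knowledge, it was not known whether steps, or inputs with a minimum dwell time, are sufficient for LSTMs.

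This paper makes two contributions. First, it is proved that step responses from equilibrium determine the input-output map of every LSTM. There is no exceptional set of weights, so redundant, sparse, deep and unstable networks are all covered. Second, for compact subanalytic classes of LSTMs, the mismatch observed on MPRS scenarios is turned into a bound valid for all admissible inputs. The second result needs the first for all weights, because degenerate networks belong to the classes used in training.

**Notation:** The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$, the Hadamard product by $\circ$, and $x(k+1)$ by $x^+$. The functions $\sigma(t)=1/(1+e^{-t})$ and $\tanh t=2\sigma(2t)-1$ act componentwise. The admissible input set is $\mathcal U=[-1,1]^{n_u}$.

## 2. LSTM networks

### 2.1 LSTM state space form

The network considered is that of Bonassi et al. (2020):
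$$
\begin{aligned}
x^+&=\sigma(a_f)\circ x+\sigma(a_i)\circ\tanh(a_c),\\
\xi^+&=\sigma(a_o)\circ\tanh(x^+),\\
y&=C\xi+b_y,
\end{aligned}\tag{1}
$$
where $a_\star=W_\star u+U_\star\xi+b_\star$ for $\star\in\{f,i,c,o\}$. Here $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and the state is $\chi=(x,\xi)\in\mathbb R^{2n_x}$.

For each constant input, a sufficiently large box is invariant, so an equilibrium exists by Brouwer's theorem. The operating value of the input can be absorbed in the biases and is taken to be zero. A *model* $\theta\in\mathbb R^p$ is the list of weights and biases together with an equilibrium $\bar\chi=(\bar x,\bar\xi)$ for $u=0$. This equilibrium need not be unique or stable. The model *starts from rest* if $\chi(0)=\bar\chi$.

### 2.2 Step response analysis

**Definition 1 (Step response).** The step response $\hat y_\theta(k,v)$ is the output at time $k$ of the model $\theta$, started from rest and fed by $u(0)=u(1)=\dots=v$.

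**Definition 2 (Equivalence).** Two models with the same $n_u$ and $n_y$ are equivalent if, started from rest, they have the same output at all times for every input sequence in $\mathbb R^{n_u}$.

The main result can now be stated. It is proved in Appendix A.

**Theorem 1.** *Let $\theta,\theta'$ be models with the same $n_u$ and $n_y$, with arbitrary weights and numbers of cells. Suppose that, for infinitely many $k$,*
$$
\hat y_\theta(k,v)=\hat y_{\theta'}(k,v)\quad\text{on a set of amplitudes $v$ of positive measure.}\tag{2}
$$
*Then $\theta$ and $\theta'$ are equivalent.*

Thus, if two models are not equivalent, a single step of almost any amplitude separates them at all sufficiently late instants. The test can also be made finite, uniformly in the weights, as proved in Appendix B.

**Corollary 1.** *For all $n_x,n_u,n_y$ there is an integer $K$ such that almost every choice of $2p+1$ amplitudes has the following property. Any two models with at most $n_x$ cells whose step responses agree at these amplitudes for $k\le K$ are equivalent.*

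**Remark 1.** A multi-layer LSTM in which each layer receives the state $\xi$ of the previous one is of the form (1), with block weight matrices. If the layers receive $\xi^+$ instead, the output from rest is only advanced by a fixed number of samples, so Theorem 1 holds for two such stacks of equal depth. Ordinary tanh recurrent networks are covered too: a cell with constant $x\neq0$ computes $\tanh(a_o/2)$ up to an affine map.

**Remark 2.** The proof rests on the fact that a cell can neither reproduce another cell with an exact delay, nor settle in finitely many samples after all steps, unless it is constant. Both facts are first established for loop-free networks. A transcendence theorem of Ax (1971) allows the recurrent loops to be cut without losing the identity (2).

## 3. Safety verification

Let $\Theta$ be a compact subanalytic set of models with $n_x$ cells. Examples are obtained by bounding the weights and, if desired, imposing one of the cited stability inequalities with a fixed margin. The trained network is $\theta\in\Theta$, and the plant is described by an unknown $\theta'\in\Theta$.

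A *scenario* is an MPRS of length $\tau$. Its dwell times are at most a given integer $D$ and are otherwise arbitrary; for instance, all of them may equal $D$. Its levels are drawn uniformly from $[-\rho_u,\rho_u]^{n_u}$, with $0<\rho_u\le1$, independently of each other and of the dwell times. Two protocols are considered.

**(A)** There are $2p+1$ independent scenarios, and both models start each of them from rest. No stability is assumed.

**(B)** There is one scenario, and the models start from arbitrary states in a given compact box $\mathcal X_0$. Every model in $\Theta$ is assumed ISS with respect to $u$ about its equilibrium.

In (B), ISS is used only through the convergence of all unforced trajectories to $\bar\chi$. This holds, with $\bar\chi=0$, under the condition of Bonassi et al. (2020) when $b_c=0$.

The scenario program for the mismatch returns
$$
\rho^*=\max_{\text{scenarios}}\ \max_{0\le k\le\tau}|y_\theta(k)-y_{\theta'}(k)|.\tag{3}
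$$
The quantity needed for control is instead the worst-case mismatch from rest,
$$
\Delta_T(\theta,\theta')=\sup_{u(0),u(1),\ldots\in\mathcal U}\ \max_{0\le k\le T}|y_\theta(k)-y_{\theta'}(k)|.\tag{4}
$$
The class $\Theta$ is called *uniformly contracting* if there are $\mu\ge1$ and $\lambda\in(0,1)$ such that
$$
\left|\partial\chi(k)/\partial\chi(j)\right|\le\mu\lambda^{k-j},\qquad 0\le j\le k,\tag{5}
$$
along all trajectories from rest, for all $\theta\in\Theta$ and all inputs in $\mathcal U$. This is the case if every model in $\Theta$ satisfies the incremental ISS condition of Terzi et al. (2021, Theorem 2).

**Theorem 2.** *Fix $\Theta$, $D$, $\rho_u$ and one of the protocols (A), (B). There exist a length $\tau$, an exponent $\alpha>0$ and constants $c_T$ such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$
\Delta_T(\theta,\theta')\le\frac{c_T}{\beta}\,(\rho^*)^{\alpha}\tag{6}
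$$
*holds simultaneously for all $T$, all $\theta,\theta'\in\Theta$ and, in case (B), all initial states in $\mathcal X_0$. If $\Theta$ is uniformly contracting, $c_T$ can be chosen independent of $T$.*

The proof is given in Appendix B. By (6), the output reachable sets of network and plant from rest, up to time $T$, are within Hausdorff distance $c_T(\rho^*)^\alpha/\beta$. Since (4) ranges over all admissible sequences, inputs generated by any control policy are included. Since (6) is simultaneous in $\theta$, the same data may be used for training and verification.

If the plant output is only within $\eta$ of that of a model in $\Theta$, for all admissible inputs, the triangle inequality gives the bound $\eta+c_T(\rho^*+\eta)^\alpha/\beta$, with $\rho^*$ measured on the plant.

## 4. Examples

The following examples have $n_u=n_y=1$. They show that the results are specific to the LSTM architecture and to the stated hypotheses.

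**Delay lines.** Let $d_1=u(k-1)-u(k-2)$ and $d_2=u(k-2)-u(k-3)$. The three-neuron network
$$
y=\tanh d_1+\tanh d_2-\tanh(d_1+d_2)=\tanh d_1\,\tanh d_2\,\tanh(d_1+d_2)\tag{7}
$$
vanishes on every input with dwell time at least two, but not on a ramp. Any multiple of (7) can be added to a model with input delay lines without affecting any such MPRS test.

**Gated recurrent units.** Consider
$$s^+=\tfrac12s+\tfrac12\tanh\big(Wu+U(\sigma(W_ru)\circ s)\big),\qquad s(0)=0.$$
Let units 1 and 2 have candidate $\tanh u$ and reset gates $\sigma(\pm4u)$. Let units 3 and 4 have candidate $\tanh2u$ and reset gates $\sigma(\pm2u)$. A fifth unit, taken as output, can then have candidate $\tanh(s_1\tanh2u-s_3\tanh u)$. Under a step, $s_1=(1-2^{-k})\tanh v$ and $s_3=(1-2^{-k})\tanh2v$, so the output is zero. It is nonzero at $k=2$ if $0<u(0)<u(1)$.

**Closed forget gates.** If a forget gate could equal zero, one cell would compute $A(s)=\tanh(\tfrac12\tanh s)$ in one sample. Two cells with constant $x$ compute the same function in two samples. Hence $A(A(u))$ would be available with delays 2, 3 and 4, and the construction (7) would apply. Theorem 1 therefore depends on the strict positivity of the forget gate.

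**Initial states that are not equilibria.** Take two cells with $x(0)=0$, $\xi(0)=(0,\tfrac12)$ and $y=\xi_1$. Cell 2 has zero weights and biases, so $\xi_2(k)=0$ for $k\geq1$. Cell 1 has $a_c=u$, $a_o=0$ and a constant forget gate $f$. Its input gate is driven by $\xi_2$ so as to equal $\tfrac12$ at $k=0$ and $(1-f)/2$ afterwards. Under a step, $x_1(k)=\tfrac12\tanh v$ for all $k\ge1$, whatever $f$ is. The response to other inputs depends on $f$.

**The exponent in (6).** A cell with all gates equal to $\tfrac12$ and $a_c=-2\xi+4s$ satisfies $\xi^+=s$ to first order, when started from zero. Take $J$ chains of three such cells, the $j$-th chain being fed by $s=j\varepsilon u$. Its $l$-th state is an odd analytic function of $j\varepsilon$, with linear term $j\varepsilon u(k-l)$.

Combine the chains with coefficients $\gamma_j$ such that $\sum_j\gamma_jj=1$ and $\sum_j\gamma_jj^{2i+1}=0$ for $0<i<J$. This gives $\varepsilon u(k-l)+O(\varepsilon^{2J+1})$ on every finite horizon. Three more cells apply (7) to these signals. The output is $O(\varepsilon^{2J+3})$ on inputs with dwell time at least two, and of exact order $\varepsilon^3$ on a ramp. For the class $0\le\varepsilon\le1$ and protocol (A) with such dwell times, comparison with $\varepsilon=0$ gives $\alpha\le3/(2J+3)$. Thus (6) cannot in general be a Lipschitz bound, and $\alpha$ cannot be independent of the number of cells.

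## 5. Conclusions

It has been shown that every LSTM started from equilibrium is determined, as an input-output map, by its step responses. On compact subanalytic classes, verification with slowly switching inputs therefore bounds the mismatch for all admissible inputs, and ISS reduces the experiment to one record with unknown initial state. The horizons $K$ and $\tau$ and the constants in (6) are proved to exist but are not computed. Explicit estimates would be needed to use (6) as a numerical certificate.

## Appendix A. Proof of Theorem 1

Section A.1 constructs the operators that cut the recurrent loops. Sections A.2 to A.4 study loop-free signals, and Section A.5 returns to (1).

### A.1 Nested exponentials

Define spaces of real-analytic functions of $v\in\mathbb R^{n_u}$ as follows. Let $L_0=\mathbb R$. Given $L_r$, let $B_r$ be the algebra of quotients $P/Q$, where $P$ is a real linear combination of functions $e^\varphi$ with $\varphi\in L_r$, and $Q$ is a nonempty finite sum of such exponentials. Put
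$$L_{r+1}=\{w^Tv+g:\ w\in\mathbb R^{n_u},\ g\in B_r\}.$$
Let $L$ and $B$ be the increasing unions of these spaces. If $\varphi\in L$, then $e^\varphi$, $\sigma(\varphi)$ and $\tanh\varphi$ belong to $B$.

The following case of (Ax, 1971, Theorem 3) is used. If real-analytic functions $\psi_1,\dots,\psi_d$ of $v$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(\psi,e^\psi)$ has transcendence degree at least $d+\operatorname{rank}(\partial\psi/\partial v)$ over $\mathbb R$. The next lemma is a standard consequence; compare (van den Dries, 1984).

**Lemma 1.** *If $\varphi_1,\dots,\varphi_N\in L$ have nonconstant pairwise differences, then $e^{\varphi_1},\dots,e^{\varphi_N}$ are linearly independent over $\mathbb R[v]$.*

*Proof.* Collect the coordinates $v_i$, the $\varphi_j$, and all exponents that occur at any depth in fixed expressions of the $\varphi_j$. Subtract from each its value at $0$. The additive group so generated has a finite basis $\psi_1,\dots,\psi_d$, which is independent over $\mathbb Q$ modulo constants and has Jacobian rank $n_u$. Every generator lies in $\mathbb R(v,e^\psi)$, so $\mathbb R(\psi,e^\psi)=\mathbb R(v,e^\psi)$. By Ax's theorem, the $n_u+d$ functions $v_i,e^{\psi_j}$ are algebraically independent. The $e^{\varphi_j}$ are nonzero multiples of distinct Laurent monomials in $e^\psi$. ∎

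Linear *truncations* $\Gamma_r:L\to L$, fixing constants, are now defined recursively. Let $\Gamma_0\varphi=\varphi(0)$. Let $\Gamma_{r+1}$ act on $w^Tv+P/Q$ by keeping $w^Tv$ and replacing each $e^\varphi$ in $P$ and $Q$ by $e^{\Gamma_r\varphi}$.

This is well defined. By Lemma 1, a linear combination of exponentials vanishes only if it does so within each class of exponents modulo constants, and the replacement preserves these cancellations. It also preserves products and admissible denominators. Finally, Lemma 1 shows that $(w^Tv)Q=P$ forces $w=0$. Thus each $\Gamma_r$ is an algebra homomorphism on $B$, and
$$
\Gamma_{r+1}\,g(\varphi)=g(\Gamma_r\varphi),\qquad g\in\{\exp,\sigma,\tanh\},\quad\varphi\in L.\tag{8}
$$

### A.2 Loop-free signals

Extend all inputs by zero to $k<0$. A *signal* $s$ assigns to each input a real sequence $(s(k))_{k\in\mathbb Z}$. Equality and constancy of signals always refer to all inputs and all times. The step response $\hat s(k)$ is regarded as a function of $v$. Each signal below equals a rest value $\bar s$ for $k<0$, and for all $k$ if $u\equiv0$.

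Let $\mathcal V_0=\mathcal C_0=\mathcal N_0$ be the constant signals, and define recursively:

- $\mathcal C_{r+1}$ is the set of solutions of
$$
x(k+1)=f(k)x(k)+h(k),\qquad f=\sigma(a),\quad h=\sigma(b)\tanh c,\quad a,b,c\in\mathcal V_r,\tag{9}
$$
with $x(k)=\bar h/(1-\bar f)$ for $k\le0$.
- $\mathcal V_{r+1}$ is the real span of $1$, the components of $u$, and the signals $\sigma(a(k-1))\tanh x(k)$ with $a\in\mathcal V_r$, $x\in\mathcal C_r$.
- $\mathcal N_{r+1}$ is the real span of $1$, the components of $u$, and the signals $\sigma(a(k-1))$ with $a\in\mathcal N_r$.

The set $\mathcal C_r$ is closed under change of sign and contains nonzero constants, so $\mathcal N_r\subseteq\mathcal V_r$. Step responses of signals in $\mathcal V_r$ lie in $L$. Those of signals in $\mathcal C_r$ lie in $B$ and are bounded functions of $v$ at each time.

The signals $a\in\mathcal N_r$ have finite memory. By induction on $r$ and (8), $\hat a(k)$ does not depend on $k$ for $k\ge r$, and
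$$
\Gamma_j\hat a(k)=\hat a(\min\{k,j-1\}),\qquad j\ge0,\quad k\in\mathbb Z.\tag{10}
$$

### A.3 Tails of step responses

A real sequence is called *tame* if, for large $k$, it has the form $s_k=G(\zeta_k)$ with $\zeta_{k+1}=\Phi(\zeta_k)$ and $\zeta_k\to0$ in some $\mathbb R^d$. Here $G$ and $\Phi$ are analytic near $0$, $\Phi(0)=0$, and all eigenvalues of $\Phi'(0)$ lie in $(0,1)$.

Tame sequences are closed under both shifts, because $\Phi$ is locally invertible. Taking product systems, they are closed under functions of several variables that are analytic near the limit. If $f,h$ are tame and $\lim f_k\in(0,1)$, every solution of $x_{k+1}=f_kx_k+h_k$ is tame. Indeed $x_k$ converges, and appending $x_k-\lim x_k$ to $\zeta_k$ adds the eigenvalue $\lim f_k$. Hence every signal of Section A.2 has a tame step response for each fixed $v$.

**Lemma 2.** *A tame sequence with infinitely many zeros is eventually zero.*

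*Proof.* Let $|\zeta_k|=O(\varrho^k)$ with $0<\varrho<1$, and let $z$ be the forward shift. Composition with $\Phi$ acts on Taylor polynomials of degree less than $N$. Its eigenvalues are products of eigenvalues of $\Phi'(0)$, hence positive. If $P_N$ is its characteristic polynomial, the Cayley-Hamilton theorem gives $(P_N(z)s)_k=O(\varrho^{Nk})$.

Choose $\epsilon\ge\varrho^N$ different from the roots of $P_N$. Solving for one linear factor at a time shows that $s_k$ is a finite sum of terms $ck^j\nu^k$ with $\nu>\epsilon$, plus $O(\epsilon^k)$. A nonzero sum has a dominant term, which excludes infinitely many zeros. As $N$ is arbitrary, $s_k$ decays faster than every exponential.

The analytic germs at $0$ whose values along $\zeta_k$ decay in this way form an ideal. It contains $G$ and is invariant under composition with $\Phi^{-1}$. Since the ring of germs is Noetherian, the ideal has a finite vector of generators $\mathbf G$, and $\mathbf G\circ\Phi^{-1}=A\mathbf G$ for an analytic matrix $A$. Thus, for a constant $c$ and all large $k$,
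$$|\mathbf G(\zeta_k)|\le c^{\,j}|\mathbf G(\zeta_{k+j})|\to0\qquad(j\to\infty).$$
So $\mathbf G(\zeta_k)=0$, and hence $s_k=0$, for large $k$. ∎

Let $\mathcal H$ be the ring of sequences $(\varphi_k)$ of analytic functions of $v$ that are tame for each $v$, two sequences being identified if they eventually coincide. The class of $(\hat s(k))_k$ is the *tail* $[s]$ of the signal $s$. In $\mathcal H$,
$$
\varphi_k\equiv0\ \text{ for infinitely many }k\quad\Longrightarrow\quad\varphi=0.\tag{11}
$$
Indeed, by Lemma 2 the closed sets $\{v:\varphi_k(v)=0\text{ for all }k\ge j\}$ cover $\mathbb R^{n_u}$. One of them has interior by Baire's theorem, and analyticity gives (11). It follows that $\mathcal H$ is an integral domain. The shift $z$ is an automorphism of its fraction field.

Let $\mathcal L\subset\mathcal H$ be the real span of all $z^t[s]$, with $t\in\mathbb Z$ and $s$ in some $\mathcal V_r$ or $\mathcal C_r$. For $\varphi\in\mathcal L$, the value $\varphi_k(0)$ does not depend on $k$. By (11), if $\varphi\notin\mathbb R$ then $\varphi_k\in L$ is nonconstant for all large $k$. Lemma 1 therefore gives the following property.

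**(E)** *Elements of $\mathcal L$ that are distinct modulo $\mathbb R$ have exponentials that are linearly independent over $\mathbb R$.*

Two consequences are used. Elements independent over $\mathbb Q$ modulo $\mathbb R$ have algebraically independent exponentials. Also, a polynomial identity among exponentials is preserved when a linear map fixing the constants is applied to all the exponents.

For a subspace $M$ with $\mathbb R\subseteq M\subseteq\mathcal L$, let $F(M)$ be the field generated over $\mathbb R$ by the $e^\varphi$, $\varphi\in M$.

**Lemma 3.** *(i) $F(M)\cap F(M')=F(M\cap M')$.*

*(ii) If $\varphi_1,\dots,\varphi_N\in\mathcal L\setminus M$ are pairwise distinct up to sign, then $1,\tanh\varphi_1,\dots,\tanh\varphi_N$ are linearly independent over $F(M)$.*

*Proof.* Only finitely many exponents occur in each argument. Bases are taken over $\mathbb Q$ modulo $\mathbb R$, and are scaled so that these exponents have integer coordinates.

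(i) Given two expressions of the same element, take a basis of the intersection of the spans of their exponents, and extend it to each span. A rational function of independent indeterminates that can be written with either of two subsets of them can be written with their intersection.

(ii) Suppose $c_0+\sum_{j\geq1}c_j\tanh\varphi_j=0$ is a nontrivial relation. Clear the denominators of the $c_j$ and discard the terms with $j\ge1$ and $c_j=0$; at least one remains. Take a basis $\psi_1,\dots,\psi_d$ of the span of all exponents, whose first $l$ elements span its intersection with $M$. By (E), the relation stays true when the $\psi_i$ are replaced by free real variables. The $c_j$ then depend only on the first $l$ variables, and each $\varphi_j$ is an affine function that involves some other variable.

Restrict to a generic line along which the first $l$ variables are constant. The $c_j$ become constants, nonzero for $j\ge1$. The $\varphi_j$ become $\alpha_jt+\beta_j$ with $\alpha_j\ne0$, still distinct up to sign. By oddness, assume $\alpha_j>0$. As in (Sussmann, 1992), choose $j$ with $\alpha_j$ largest. The pole $t=(\mathrm i\pi/2-\beta_j)/\alpha_j$ belongs to no other term, which is a contradiction. ∎

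### A.4 The main induction

Put $M_r=\sum_{t\in\mathbb Z}z^t[\mathcal V_r]$ and $F_r=F(M_r)$.

**Proposition 1.** *The following statements hold for every $r\ge0$.*

*(a) If $a\in\mathcal V_r$ and $[a]=0$, then $a=0$.*

*(b) If a finite sum $\sum_tz^t[a_t]$ with $a_t\in\mathcal V_r$ is zero, then every $a_t$ lies in $\mathcal N_r$.*

*(c) If $x\in\mathcal C_r$ is nonconstant, then $[x]\notin M_r$.*

*(d) If $x,x'\in\mathcal C_r$, $x$ is nonconstant and $[x]=z^d[x']$, then $d=0$ and $x=x'$.*

*Proof.* The case $r=0$ is trivial. Assume (a)–(d) at level $r$. Three consequences are recorded first.

*Transfer.* Let $\mathcal A_r$ be the algebra of signals $P/Q$ formed as in Section A.1, with exponents in $\mathcal V_r$. By (a), for a fixed input and time, $[a]\mapsto a(k)$ is a well-defined linear map fixing constants. By (E),
$$
g\in\mathcal A_r,\quad[g]=0\quad\Longrightarrow\quad g=0.\tag{12}
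$$

*Independence.* Fix one representative of each pair $\pm x$ of nonconstant signals in $\mathcal C_r$. By (c), (d) and Lemma 3(ii), as $x$ ranges over the representatives and $t$ over $\mathbb Z$,
$$
1\text{ and the }\tanh(z^t[x])\text{ are linearly independent over }F_r.\tag{13}
$$

*Support.* For finite $I\subset\mathbb Z$, let $M^I=[\mathcal N_r]+\sum_{t\in I}z^t[\mathcal V_r]$. Since $z$ fixes $[\mathcal N_r]$ pointwise, (b) gives $M^I\cap M^J=M^{I\cap J}$. By Lemma 3(i), each $\varphi\in F_r$ has a smallest $I$ such that $\varphi\in F(M^I)$, called its support. The support of $z\varphi$ is $I+1$. Elements with empty support are fixed by $z$.

**Step 1: (a) and (b) at level $r+1$.** Every $a\in\mathcal V_{r+1}$ can be written as
$$
a(k)=c_0+w^Tu(k)+\sum_jc_j\tanh a_j(k-1)+\sum_lg_l(k-1)\tanh x_l(k).\tag{14}
$$
In the first sum, $c_j\neq0$ and the $a_j\in\mathcal V_r$ are nonconstant and distinct up to sign. In the second, $0\ne g_l\in\mathcal A_r$ and the $x_l$ are distinct representatives.

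Suppose $\sum_tz^t[a_t]=0$, and write each $a_t$ in this form. Then $\sum_tw_t=0$, because all other terms are bounded in $v$ at each time. By (13) and (12), the second sums are all empty. What remains is
$$\sum_{t,j}c_{t,j}\tanh\big(z^{t-1}[a_{t,j}]\big)\in\mathbb R.$$
By (a), the arguments are nonconstant, and those with the same $t$ are distinct up to sign. By Lemma 3(ii) with $M=\mathbb R$, each argument must then coincide, up to sign, with one that has a different $t$. So (b) gives $a_{t,j}\in\mathcal N_r$, and hence $a_t\in\mathcal N_{r+1}$. This proves (b).

If only one $t$ occurs, no such coincidence is possible. Both sums in (14) are then empty, and $w=0$, $c_0=0$. This proves (a).

**Step 2: if $x\in\mathcal C_{r+1}$ and $[x]\in F_r$, then $x$ is constant.** By (9),
$$
z[x]=[f][x]+[h],\tag{15}
$$
where $[f]\ne0$, and $[f],[h]$ have supports contained in $\{0\}$. Let $I$ be the support of $[x]$. Equation (15) gives $I+1\subseteq I\cup\{0\}$. Solved for $[x]$, it gives $I\subseteq(I+1)\cup\{0\}$. If $I$ were nonempty, these inclusions would force $\max I=-1$ and $\min I=0$. Thus $I$ is empty, $z[x]=[x]$, and
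$$[x]=[R],\qquad R=\frac{h}{1-f}=(1+e^a)\,\sigma(b)\tanh c\in\mathcal A_r.$$
In words, the cell settles in finite time after every step. It remains to show that this forces it to be constant.

Since $[R]\in F([\mathcal N_r])$, one has $[R]Q=P$, where $P$ and $Q\neq0$ are linear combinations of exponentials of elements of $[\mathcal N_r]$. Apply to all exponents in this identity a linear projection of $[\mathcal V_r]$ onto $[\mathcal N_r]$. By (E), this yields $[R']Q=P$, where
$$R'=(1+e^{a'})\,\sigma(b')\tanh c',\qquad a',b',c'\in\mathcal N_r.$$
Hence $R=R'$ by (12). From (8) and (10),
$$\Gamma_{k+2}\hat R(t)=\hat R(k)\qquad\text{for }t\ge k\ge0.$$
Now write (9) as
$$
\hat x(t+1)-\hat R(t)=\hat f(t)\big(\hat x(t)-\hat R(t)\big).\tag{16}
$$
Fix $k\ge0$ and put $e_t=\Gamma_{k+2}\hat x(t)-\hat R(k)$. Applying $\Gamma_{k+2}$ to (16) gives
$$e_{t+1}=\sigma\big(\Gamma_{k+1}\hat a(t)\big)\,e_t,\qquad t\ge k.$$
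Since $[x]=[R]$, $e_t=0$ for large $t$. The factors are strictly positive, so $e_k=0$. Thus
$$\hat R(k)=\Gamma_{k+2}\hat x(k)\qquad\text{for every }k\ge0.$$
If $\hat x(k)=\bar x$, this gives $\hat R(k)=\bar x$, and (16) gives $\hat x(k+1)=\bar x$. Since $\hat x(0)=\bar x$, induction yields $[R]=\bar x$. By (12), $R=\bar x$ for all inputs, and so $x=\bar x$.

**Step 3: (c) at level $r+1$.** Let $x\in\mathcal C_{r+1}$ and $[x]\in M_{r+1}$. By (14) and the boundedness of $\hat x(k)$,
$$[x]=\gamma+\sum_{t,l}\gamma_{t,l}\tanh(z^t[x_l]),\qquad\gamma,\gamma_{t,l}\in F_r.$$
Suppose some $\gamma_{t,l}$ is nonzero, and take $t$ maximal. Then $\tanh(z^{t+1}[x_l])$ has a nonzero coefficient on the left of (15) and does not occur on the right. This contradicts (13). Hence $[x]\in F_r$, and $x$ is constant by Step 2.

**Step 4: (d) at level $r+1$.** Let $[x]=z^d[x']$ with $x$ nonconstant, and let $f',h'$ be the coefficients of $x'$. Subtracting the two recursions gives
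$$\big([f]-z^d[f']\big)[x]=z^d[h']-[h].$$
By Step 2, $[x]\notin F_r$. Therefore $[f]=z^d[f']$ and $[h]=z^d[h']$. If $d\ne0$, these elements have support in $\{0\}\cap\{d\}=\emptyset$, so they are fixed by $z$. In all cases $[f]=[f']$ and $[h]=[h']$. By (12), $f=f'$ and $h=h'$, hence $x=x'$.

If $d\neq0$, then $z^{|d|}[x]=[x]$, and iterating (15) gives $(1-[f]^{|d|})[x]\in F_r$. As $0<f<1$, this contradicts $[x]\notin F_r$. ∎

### A.5 Conclusion of the proof

Connect the two models in parallel. The result is a model of the form (1), and each component of $y_\theta-y_{\theta'}$ is an affine function $\ell(\xi)$ of its state. By (2) and analyticity, $\ell(\hat\xi(k))\equiv0$ for infinitely many $k$.

Define loop-free copies of this model. At level $0$, the signals $x^0,\xi^0,a_\star^0$ are the equilibrium values. At level $r+1$, starting from $\bar\chi$, let
$$
\begin{aligned}
x^{r+1}(k+1)&=\sigma(a_f^r(k))\circ x^{r+1}(k)+\sigma(a_i^r(k))\circ\tanh a_c^r(k),\\
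\xi^{r+1}(k+1)&=\sigma(a_o^r(k))\circ\tanh x^r(k+1),\\
a_\star^{r+1}(k)&=W_\star u(k)+U_\star\xi^{r+1}(k)+b_\star .
\end{aligned}
$$
Because $\bar\chi$ is an equilibrium, the components of $x^r$ belong to $\mathcal C_r$, and those of $\xi^r$ and $a_\star^r$ to $\mathcal V_r$. Induction on $k$ gives two facts.

1. By (8), $\hat x^r(k)=\Gamma_r\hat x(k)$ and $\hat\xi^r(k)=\Gamma_r\hat\xi(k)$ for all $r$.
2. For every input, $x^r(k)=x(k)$ and $\xi^r(k)=\xi(k)$ whenever $r\ge2k+1$.

By the first fact, $\ell(\hat\xi^r(k))\equiv0$ for infinitely many $k$. Hence $[\ell(\xi^r)]=0$ by (11). Proposition 1(a) then gives $\ell(\xi^r)=0$ for all inputs and times. As $r$ is arbitrary, the second fact gives $\ell(\xi(k))=0$ for every input and every $k$. ∎

## Appendix B. Proofs of Corollary 1 and Theorem 2

*Definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, in which every definable set is a finite union of connected definable analytic manifolds (van den Dries and Miller, 1994). Compact subanalytic sets are definable. Each output sample of (1) is a definable analytic function of weights, initial state and inputs. The counting argument below follows Sontag (2002).

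**Lemma 4.** *Every family of definable analytic functions on $\mathbb R^d$ has a finite subfamily with the same common zeros.*

*Proof.* The claim is proved on each connected definable analytic submanifold, by induction on its dimension. If all functions vanish on it, there is nothing to prove. Otherwise the zeros of one of them form a finite union of such manifolds of lower dimension, to which the induction applies. ∎

Write $\vartheta=(\theta,\theta')$, and let $Z\subseteq\Theta^2$ be the set of equivalent pairs. It is nonempty and, by Lemma 4, is cut out of $\Theta^2$ by finitely many definable analytic equations.

**A finite horizon.** Fix an infinite switching pattern with dwell times at most $D$. Suppose that the two outputs agree at all times for all admissible levels. Then $\vartheta\in Z$. In case (A), take all levels equal and apply Theorem 1. In case (B), with any initial states, take the level $0$ up to the $j$-th switching instant and the level $v$ afterwards. As $j\to\infty$, the states at that instant converge to the equilibria. By continuity the step responses agree, and Theorem 1 applies.

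By Lemma 4, agreement up to some finite time $K$ already implies $\vartheta\in Z$. This implication depends only on the pattern up to time $K$. The admissible patterns form a compact subset of $\{0,1\}^{\mathbb N}$, so one $K\geq1$ works for all of them.

**Counting dimensions.** In case (A), let $\Omega=\Theta^2$, $q=2p$ and $\tau=K$, and call each of the $q+1$ scenarios a block. In case (B), let $\Omega=\Theta^2\times\mathcal X_0^2$, $q=2p+4n_x$ and $\tau=(q+1)(K+D)$. Cut from the record, at switching instants, $q+1$ consecutive blocks of length between $K$ and $K+D$.

Condition on the switching instants, for which there are finitely many possibilities. Let $\mathbf v=(\mathbf v^1,\dots,\mathbf v^{q+1})$ collect the levels of the blocks. It is uniformly distributed in a box $\mathcal Q$, of dimension $m$ say.

Let $A_i$ be the definable set of $(\omega,\mathbf v^1,\dots,\mathbf v^i)$ such that $\omega\in\Omega$, $\vartheta\notin Z$, and the outputs agree on the first $i$ blocks, endpoints included. By the choice of $K$, each fiber of $A_i\to A_{i-1}$ lies in the zero set of a nonzero analytic function of $\mathbf v^i$. Since $\dim A_0\le q$,
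$$\dim A_{q+1}\le q+m-(q+1)<m.$$
Let $\mathcal E$ be the union of $\partial\mathcal Q$ and the closure of the projection of $A_{q+1}$ on $\mathcal Q$. Then $\dim\mathcal E<m$. For $\mathbf v\notin\mathcal E$, agreement on all blocks implies equivalence.

So far only the definability of $\Theta$ has been used. Corollary 1 follows by the argument of case (A), with no switching, with amplitudes in $\mathbb R^{n_u}$, and with $\Theta$ the set of all models with $n_x$ cells. Smaller models are padded with cells having zero weights.

**The Hölder estimate.** Two results from (Bierstone and Milman, 1988) are used. The first is the Łojasiewicz inequality: if $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1=0$ implies $g_2=0$, then $|g_2|\le c|g_1|^\alpha$ for some $c,\alpha>0$. The second is uniformization: a compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map.

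For compact subanalytic $\Theta$, the sets $Z$ and $\mathcal E$ are compact and subanalytic. The largest mismatch $\rho_0\le\rho^*$ on the blocks is continuous and subanalytic on $\Omega\times\mathcal Q$. It vanishes only if $\vartheta\in Z$ or $\mathbf v\in\mathcal E$. Hence
$$\operatorname{dist}(\vartheta,Z)\,\operatorname{dist}(\mathbf v,\mathcal E)\le c\,\rho_0^{\alpha}.$$
By uniformization, $\mathcal E$ is covered by $O(t^{1-m})$ balls of radius $t\le1$. So $\mathbb P\{\operatorname{dist}(\mathbf v,\mathcal E)<t\}\le c't$. With probability at least $1-\beta$, therefore,
$$
\operatorname{dist}(\vartheta,Z)\le\frac{cc'}{\beta}(\rho^*)^\alpha\qquad\text{for all }\omega\in\Omega.\tag{17}
$$
As $\rho_0$ is bounded, common constants can be chosen for the finitely many switching patterns.

The outputs from rest up to time $T$ are Lipschitz in $\theta\in\Theta$, uniformly over inputs in $\mathcal U$. Since $\Delta_T$ vanishes on $Z$, (17) implies (6).

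**Uniformity in time.** It remains to show that, under (5), this Lipschitz constant does not depend on $T$. All trajectories from rest are uniformly bounded, because the forget gates stay uniformly below one.

Take two models of $\Theta$ at distance $\delta$, driven by the same input, and let $e(k)$ be the difference of their states. Then $|e(0)|\le\delta$ and
$$e(k+1)=J(k)e(k)+w(k),\qquad|w(k)|\le c\big(\delta+|e(k)|^2\big),$$
where $J(k)$ is the state Jacobian along the first trajectory. By (5), there is $c_1\ge1$ such that
$$|e(k)|\le c_1\Big(\delta+\max_{j<k}|e(j)|^2\Big).$$
If $4c_1^2\delta\le1$, induction gives $|e(k)|\le2c_1\delta$ for all $k$. For larger $\delta$, a bound proportional to $\delta$ follows from boundedness. The same then holds for the outputs. ∎
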